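\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs}
\usepackage[round]{natbib}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{The Exact Approximation Factor of Weighted EFX\\ for Two Additive Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two agents with additive valuations and unequal entitlements need not have an allocation of indivisible goods that is weighted envy-free up to any good (WEFX). Hajiaghayi, Springer and Yami showed that no approximation factor above $1/\sqrt{\varphi}\approx 0.786$ can be guaranteed, where $\varphi$ is the golden ratio, and they gave a guarantee that decays with the number of goods. Neoh and Teh improved the guarantee to $1/4$.

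We close this gap: for two additive agents, a complete $1/\sqrt{\varphi}$-WEFX allocation always exists. More generally, we determine in closed form the best possible factor for \emph{every} ratio of the two weights, and we attain it in polynomial time. In particular, exact WEFX can be guaranteed if and only if one weight is an integer multiple of the other. For two agents with additive costs over chores, the optimal factors are the reciprocals of those for goods, and the worst case is $\sqrt{\varphi}\approx 1.272$.
\end{abstract}

\section{Introduction}
The parties to a division often have unequal claims. Business partners hold different stakes, and heirs are entitled to different fractions of an estate. Such claims are modeled by giving each agent a weight. An allocation is then \emph{weighted envy-free} if every agent believes that she receives at least as much value per unit of weight as anyone else.

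When the items are indivisible, this requirement has to be relaxed. The two standard relaxations allow envy that disappears after deleting some good from the envied bundle (EF1) \citep{Lipton,Budish}, or after deleting any good from it (EFX) \citep{Caragiannis}. For additive valuations, the weighted version of EF1 can always be satisfied \citep{Chakraborty}. The weighted version of EFX, called WEFX, behaves differently. Two agents of equal weight always have an EFX allocation \citep{Plaut}, but \citet{HSY} found a weighted instance with two additive agents in which no allocation is better than $1/\sqrt\varphi\approx0.786$-WEFX, where $\varphi=(1+\sqrt5)/2$.

This raises the question of how closely WEFX can be approximated. The main algorithmic theorem of \citet{HSY} gives two agents the factor $w/(2\sqrt[3]{m})$, where $m$ is the number of goods and $w$ is the larger normalized weight. \citet[Theorem~4.8]{NeohTeh} obtained the constant $1/4$, answering a question from the survey of \citet{Suksompong}. To our knowledge, this is the best factor stated in the literature. \citet{HSY} also gave an exact WEFX procedure for weights $1$ and $W$ with $W$ an integer. We observe that rounding the weight ratio and running that procedure already yields $1/\sqrt2\approx 0.707$, so this is the natural benchmark to beat.

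\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
 & \textbf{Earlier work} & \textbf{This paper}\\
\midrule
Goods, arbitrary weights & factor in $[1/4,\,1/\sqrt\varphi]$ & exactly $1/\sqrt\varphi$ (Cor.~\ref{cor:golden})\\
Goods, weight ratio $r$ & factor $1$ for integer $r$ & exactly $\alpha^*(r)$ for all $r$ (Thm.~\ref{thm:main})\\
Chores, arbitrary weights & no factor below $\sqrt\varphi$ & exactly $\sqrt\varphi$ (Thm.~\ref{thm:chores})\\
Chores, weight ratio $r$ & & exactly $1/\alpha^*(r)$ for all $r$ (Thm.~\ref{thm:chores})\\
\bottomrule
\end{tabular}
\caption{The best approximation factor that can be guaranteed to two additive agents. The bound $1/4$ is due to \citet{NeohTeh}, and the other earlier entries are due to \citet{HSY}.}
\label{tab:summary}
\end{table}

\subsection{Our Contributions}
We solve the problem for two additive agents at every pair of weights. For an integer $k\ge1$, let
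\[
\sigma_k=\frac{k-1+\sqrt{(k+1)^2+4}}{2},\qquad \rho_k=\frac{k+\sqrt{k^2+4k}}{2}.
\]
These numbers satisfy $k<\sigma_k<k+\frac12<\rho_k<k+1$, with $\sigma_1=\sqrt2$ and $\rho_1=\varphi$. For a real number $r\ge1$ and $k=\lfloor r\rfloor$, define
\begin{equation}\label{eq:alpha}
\alpha^*(r)=\max\left\{\frac kr,\ \ \frac r{k+1},\ \ \min\Big\{\frac{\sigma_k}{r},\frac r{\rho_k}\Big\}\right\}.
\end{equation}

\begin{theorem}\label{thm:main}
Consider two agents with weights $w_1\le w_2$, and let $r=w_2/w_1$.
\begin{enumerate}
\item[(i)] For all additive valuations, a complete $\alpha^*(r)$-WEFX allocation exists and can be computed in polynomial time.
\item[(ii)] There are additive valuations on at most $\lfloor r\rfloor+4$ goods for which no complete allocation is $\alpha$-WEFX for any $\alpha\in(\alpha^*(r),1]$.
\end{enumerate}
\end{theorem}

For example, as $r$ runs from $1$ to $2$, the optimal factor is successively $1/r$, $r/\varphi$, $\sqrt2/r$ and $r/2$, with breakpoints near $1.272$, $1.513$ and $1.682$.

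\begin{corollary}\label{cor:golden}
Two additive agents with arbitrary positive weights always have a complete $1/\sqrt\varphi$-WEFX allocation, and this constant is optimal. A complete exact WEFX allocation exists for all additive valuations if and only if one weight is an integer multiple of the other.
\end{corollary}

Section~\ref{sec:imposs} gives two families of hard instances. The first generalizes the instance of \citet{HSY}, and the second exhibits a different obstruction. Section~\ref{sec:alg} gives the matching algorithm, which is the main technical contribution. In it, the agent with the larger weight greedily packs \emph{two copies} of every good into an odd number of bins, and the other agent chooses a bin. The packing may get stuck. We show that in this event a short list of other bundles contains a solution. Section~\ref{sec:chores} transfers the results to chores, and Table~\ref{tab:summary} summarizes them.

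\subsection{Further Related Work}
\citet{Suksompong} surveys weighted fair division of indivisible items. Weighted EF1 allocations exist for additive goods \citep{Chakraborty} and for additive chores \citep{HSY,Wu}. Exact WEFX allocations exist in several restricted additive domains, including binary goods \citep{NeohTeh}, bivalued goods \citep{LiuZhang} and binary chores \citep{LinWuZhou}. For a different fairness notion, the weighted maximin share for chores, \citet{LiWangXing} determine the optimal two-agent factor as a function of the weights.

Our algorithm builds on known ideas. Placing items in decreasing order into a least loaded bin is the rule of \citet{Graham}. It produces EFX allocations for identical additive valuations \citep{Barman,Plaut}, and \citet{HSY} use it as the cutting step of their integer-weight procedure. \citet{Gafni} study EFX for goods with copies, as well as a duality between goods and chores. Lemma~\ref{lem:structure}(a) below is close in spirit to their notion of EFX ``without commons'', and Section~\ref{sec:chores} uses a weighted two-agent form of that duality. All results that we need are proved here.

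\section{Preliminaries and Basic Definitions}
\paragraph{Fair Allocation Problem.} There are two agents with weights $0<w_1\le w_2$, and $r=w_2/w_1$ is their \emph{weight ratio}. They divide a set $\M$ of $m$ goods. Agent $i$ has an additive valuation $v_i:2^\M\to\mathbb R_{\ge0}$, or an additive cost function $c_i:2^\M\to\mathbb R_{\ge0}$ if the items are chores. An allocation is an ordered partition of $\M$ into two possibly empty bundles, so all allocations are complete. We write $S+g$ for $S\cup\{g\}$ and $S-g$ for $S\setminus\{g\}$. Statements about polynomial time refer to rational inputs.

\paragraph{Fairness Criteria.} We use the definitions of \citet{HSY}, in which the deleted item may have value zero.

\begin{definition}
Let $0<\alpha\le1\le\beta$. An allocation $(\A_1,\A_2)$ of goods is \emph{$\alpha$-WEFX} if
\[
\frac{v_i(\A_i)}{w_i}\ge\alpha\cdot\frac{v_i(\A_j-g)}{w_j}\qquad\text{for all $i\neq j$ and $g\in\A_j$.}
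\]
An allocation $(\B_1,\B_2)$ of chores is \emph{$\beta$-XWEF} if
\[
\frac{c_i(\B_i-b)}{w_i}\le\beta\cdot\frac{c_i(\B_j)}{w_j}\qquad\text{for all $i\neq j$ and $b\in\B_i$.}
\]
The cases $\alpha=1$ and $\beta=1$ are called WEFX and XWEF.
\end{definition}

It is convenient to give each agent her own parameter. From now on we write $u=v_1$ and $v=v_2$, and we denote an allocation of goods by $(A,B)$, where agent~1 receives $A$.

\begin{definition}
For $q,p>0$, an allocation $(A,B)$ is \emph{$(q,p)$-fair} if
\begin{align}
p\cdot u(A)&\ge u(B-g)&&\text{for all }g\in B,\label{eq:F1}\\
v(B)&\ge q\cdot v(A-g)&&\text{for all }g\in A.\label{eq:F2}
\end{align}
\end{definition}

An allocation is $\alpha$-WEFX exactly when it is $(\alpha r,\,r/\alpha)$-fair. Decreasing $q$ or increasing $p$ weakens the requirement. Hence, for $q\le p$,
\begin{equation}\label{eq:convert}
\text{every $(q,p)$-fair allocation is }\min\{q/r,\ r/p\}\text{-WEFX}.
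\end{equation}
We will also use the quadratic equations satisfied by $\sigma_k$ and $\rho_k$:
\begin{equation}\label{eq:roots}
\sigma_k(1+\sigma_k-k)=k+1,\qquad \rho_k(\rho_k-k)=k.
\end{equation}

\section{Weighted Division of Indivisible Goods}
We show that the pairs $(k,k)$ and $(\sigma_k,\rho_k)$ govern the whole problem. We first rule out anything better, and then give procedures that attain them.

\subsection{General Impossibility}\label{sec:imposs}
For $k=1$, our first construction is the instance of \citet{HSY}, up to scaling.

\begin{proposition}\label{prop:hard1}
For every integer $k\ge1$, there is an additive instance with $k+3$ goods that has no $(q,p)$-fair allocation whenever $q>k$ and $p<\rho_k$.
\end{proposition}
\begin{proof}
Take $k+1$ \emph{large} goods and two further goods $b$ and $o$, valued as follows.
\begin{center}
\begin{tabular}{c|ccc}
 & each large good & $b$ & $o$\\ \hline
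$u$ & $1$ & $\rho_k-k$ & $0$\\
$v$ & $1$ & $0$ & $0$
\end{tabular}
\end{center}
If $A$ contains no large good, then for a large $g\in B$ we have $u(B-g)\ge k=\rho_k(\rho_k-k)>p\cdot u(A)$. If $A$ consists of one large good and nothing else, then $u(B-o)=\rho_k>p\cdot u(A)$. In both cases \eqref{eq:F1} fails. Otherwise $A$ contains a large good together with some other good $g$. Then $v(B)\le k<q\le q\cdot v(A-g)$, so \eqref{eq:F2} fails.
\end{proof}

\begin{proposition}\label{prop:hard2}
For every integer $k\ge1$, there is an additive instance with $k+4$ goods that has no $(q,p)$-fair allocation whenever $q>\sigma_k$ and $p<k+1$.
\end{proposition}
\begin{proof}
Take $k+2$ large goods and two further goods $b$ and $o$, valued as follows.
\begin{center}
\begin{tabular}{c|ccc}
 & each large good & $b$ & $o$\\ \hline
$u$ & $1$ & $0$ & $0$\\
$v$ & $1$ & $\sigma_k-k$ & $0$
\end{tabular}
\end{center}
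If $A$ contains no large good, then $u(A)=0$ and \eqref{eq:F1} fails. If $A$ contains at least two large goods, then $v(B)\le\sigma_k<q\le q\cdot v(A-g)$ for any $g\in A$, so \eqref{eq:F2} fails.

Suppose that $A$ contains exactly one large good. If $B$ contains a good $g\in\{b,o\}$, then $u(B-g)=k+1>p\cdot u(A)$, and \eqref{eq:F1} fails. Otherwise $b,o\in A$. Then \eqref{eq:roots} gives $v(B)=k+1=\sigma_k\cdot v(A-o)<q\cdot v(A-o)$, and \eqref{eq:F2} fails.
\end{proof}

All of these violations are strict. For fixed $q$ and $p$, they therefore persist when the zeros are replaced by small enough positive values. Thus the optimal factors are the same under the convention that only positively valued goods may be deleted.

\subsection{Two Agent Procedures}\label{sec:alg}
We begin with the known result for integer ratios and include its short proof.

\begin{proposition}[\citealp{HSY}]\label{prop:integer}
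For every integer $W\ge1$ and all additive $u$ and $v$, a $(W,W)$-fair allocation can be computed in polynomial time.
\end{proposition}
\begin{proof}
Process the goods in nonincreasing order of $v$, and add each to one of $W+1$ bins that currently has least $v$-value. Only the nonempty bins need to be stored. Let $A$ be a bin of greatest $u$-value, and let $B$ be the union of the others. Then $u(B)\le W\cdot u(A)$. For $g\in A$, the value $v(A-g)$ is at most the value of $A$ before it received its last good, and hence at most the final value of each other bin. Summing over these $W$ bins gives $W\cdot v(A-g)\le v(B)$.
\end{proof}

The next theorem shows that the two obstructions of Section~\ref{sec:imposs} can be met with equality at the same time.

\begin{theorem}\label{thm:alg}
For every integer $k\ge1$ and all additive $u$ and $v$, Algorithm~\ref{alg:main} computes a $(\sigma_k,\rho_k)$-fair allocation in polynomial time.
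\end{theorem}

If some agent values $\M$ at zero, then giving everything to the other agent satisfies \eqref{eq:F1} and \eqref{eq:F2}. We assume that this is not the case, and set
\[
K=k+1,\qquad Q=\sigma_k+1,\qquad P=\rho_k+1,\qquad \delta=1/Q,\qquad \eps=1/P.
\]
The equations \eqref{eq:roots} give
\begin{equation}\label{eq:constants}
Q=K+\delta,\qquad P=K+1-\eps,\qquad (Q-1)(1+\delta)=K.
\end{equation}
Since $P,Q>K$, we have $\delta,\eps<1/K\le1/2$. We scale the valuations so that $u(\M)=P$ and $v(\M)=Q$.

Call a set $A\subseteq\M$ \emph{sufficient} if $(A,\M\setminus A)$ satisfies \eqref{eq:F1} with $p=P-1$, and \emph{safe} if it satisfies \eqref{eq:F2} with $q=Q-1$. Our goal is a set with both properties. Substituting $u(B)=P-u(A)$ and $v(B)=Q-v(A)$, we obtain
\begin{align}
A\text{ is sufficient}&\iff u(A)+\eps\, u(g)\ge1\ \text{ for all }g\notin A,\label{eq:sufficient}\\
A\text{ is safe}&\iff v(A-g)+\delta\, v(g)\le1\ \text{ for all }g\in A.\label{eq:safe}
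\end{align}
In particular, $A$ is sufficient if $u(A)\ge1$. It is safe if $v(A)\le1$ or if it is a singleton. Because $\delta<1$, it is enough to check \eqref{eq:safe} for a good of least $v$-value in $A$.

Order the goods as $g_1,\dots,g_m$ so that the values $x_j=v(g_j)$ are nonincreasing, and let $T=\{g_j:j>K\}$. The \emph{load} of a bin is the $v$-value of its contents. In Algorithm~\ref{alg:main}, to \emph{try} a set $A$ means to stop and return $(A,\M\setminus A)$ if $A$ is safe and sufficient. A case \emph{fails} if it is reached and returns nothing. We will repeatedly use the fact that every safe set tried in a failed case has $u$-value less than $1$.

\begin{algorithm}[t]
\caption{Two-Copy Cut and Choose}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} an integer $k\ge1$ and additive valuations $u,v$
\STATE If an agent values $\M$ at zero, give $\M$ to the other agent and stop
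\STATE Scale the valuations and sort the goods as in the text
\STATE \textbf{Case I:} try every singleton, and try $T$
\STATE Create $2K+1$ empty bins and set $t\leftarrow1$
\WHILE{$t\le m$ and the two least loaded bins both have load at most $1-\delta x_t$}
  \STATE Add $g_t$ to both of these bins (break ties arbitrarily) and set $t\leftarrow t+1$
\ENDWHILE
\STATE Name the bins $C_1,\dots,C_{2K+1}$ so that their loads satisfy $L_1\le\dots\le L_{2K+1}$
\STATE \textbf{Case II:} try every bin $C_i$
\STATE Let $Y=\{g_t,\dots,g_m\}$, $Z=Y-g_t$ and $s=\max\{j<t: g_j\notin C_1\}$
\IF{$L_1+v(Y)\le1$}
  \STATE \textbf{Case III:} try $C_1\cup Y$ and $\{g_{s-1},g_s\}\cup Y$, and try $(C_i-g)\cup Y$ for all $i\ge2$ and $g\in C_i$
\ELSE
  \STATE Let $(D_1,\dots,D_5)=(C_1+g_t,\ C_2\cup Z,\ C_3\cup Z,\ C_4,\ C_5)$
  \STATE \textbf{Case IV:} try $D_1,\dots,D_5$ and $\{g_{t-2},g_{t-1},g_t\}$, and try $D_i-g+g_t$ for all $i\ge2$ and $g\in C_i$
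\ENDIF
\end{algorithmic}
\end{algorithm}

We examine the cases in order. The analysis will show that the algorithm passes Case~II only when $k=1$ and $2\le s<t\le m$, so all sets in Cases III and IV are well defined.

\begin{lemma}\label{lem:case1}
If Case I fails, then $m>K$ and $v(T)>1$.
\end{lemma}
\begin{proof}
Singletons are safe, so $u(g)<1$ for every good $g$. Hence $m>P>K$. The set $B=\M\setminus T$ has $K$ goods, so $u(T)\ge P-K=\rho_k-k$. For every $g\in B$, \eqref{eq:roots} now gives
\[
u(B-g)\le k=\rho_k(\rho_k-k)\le\rho_k\cdot u(T).
\]
Thus $T$ is sufficient. It is therefore not safe, and so $v(T)>1$.
\end{proof}

We refer to the placement of $g_j$ as \emph{step $j$}. A bin receives $g_j$ only when its load is at most $1-\delta x_j$, and $g_j$ is then a least valuable good in that bin. By \eqref{eq:safe}, all bins are safe at all times. When $t\le m$ at the end of the loop, we write
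\[
y=x_t,\qquad z=v(Z),\qquad \tau=1-\delta y\in[0,1],
\]
so that $v(Y)=y+z$.

\begin{lemma}\label{lem:case2}
If Case II fails, then $t\le m$ and
\begin{gather}
L_1+\dots+L_{2K+1}+2z=(2K+2\delta)\,\tau,\label{eq:total}\\
L_1+2z<2\delta\tau<\tau<L_2.\label{eq:gap}
\end{gather}
\end{lemma}
\begin{proof}
If every good had been placed, the $u$-values of the $2K+1$ bins would sum to $2P>2K+1$. Some bin would then be sufficient as well as safe. Hence $t\le m$, and the loop ended because $L_2>\tau$.

The goods $g_1,\dots,g_{t-1}$ lie in two bins each. The left side of \eqref{eq:total} is therefore $2(Q-y)=2Q\tau$, and \eqref{eq:total} follows from $Q=K+\delta$. Since $2K$ of the loads exceed $\tau$, we get $L_1+2z<2\delta\tau$. This forces $\tau>0$, and so $2\delta\tau<\tau$.
\end{proof}

Thus exactly one bin lags behind when the packing gets stuck. The next lemma describes the consequences. Its proof uses the fact that each good is placed an even number of times.

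\begin{lemma}\label{lem:structure}
If Case II fails, then $s$ is well defined, $s\ge K$, and the following hold.
\begin{enumerate}
\item[(a)] If $j\le s$ and $g_j\in C_i$, then $L_i-x_j\le L_1$.
\item[(b)] If $L_1+y+z\le1$, then $x_{s-1}+x_s\le L_1$.
\item[(c)] $x_{t-2}+x_{t-1}\le L_1$. In particular, $y\le L_1/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $L_1<L_2$, some placed good is missing from $C_1$, so $s$ exists. Let $\ell$ be the load of $C_1$ after step $s$, which is also its load just before that step. The bin $C_1$ receives all of $g_{s+1},\dots,g_{t-1}$, so
\[
L_1=\ell+x_{s+1}+\dots+x_{t-1},
\]
and no bin gains more than $C_1$ after step $s$. As $L_1<L_2$, it follows that
\begin{equation}\label{eq:above}
\text{after step $s$, every bin other than $C_1$ has load greater than $\ell$.}
\end{equation}
These $2K$ bins are nonempty at that time, so $s\ge K$. The two bins that receive $g_s$ were chosen ahead of $C_1$, so they had load at most $\ell$ before step $s$, and hence at all earlier times. By the greedy rule,
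\begin{equation}\label{eq:below}
\text{in steps $1,\dots,s$, a bin receives a good only when its load is at most $\ell$.}
\end{equation}

For (a), let $j'$ be the largest index at most $s$ with $g_{j'}\in C_i$. Then $x_{j'}\le x_j$, and \eqref{eq:below} gives
\[
L_i\le\ell+x_{j'}+x_{s+1}+\dots+x_{t-1}\le L_1+x_j.
\]

If $x_{s-1}+x_s\le\ell$, then (b) and (c) are immediate, because $\ell\le L_1$ and $s\le t-1$. So suppose that $x_{s-1}+x_s>\ell$, and consider the bins after step $s$. Any two of the goods placed so far have total value greater than $\ell$. By \eqref{eq:below}, no bin holds three goods. Also, a bin that holds a good of value greater than $\ell$ holds nothing else, since its first good already has value greater than $\ell$. By \eqref{eq:above}, each bin other than $C_1$ therefore holds either one good of value greater than $\ell$, or exactly two goods of value at most $\ell$ each.

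At this time $C_1$ has load $\ell$, so it holds at most one good, and such a good has value at most $\ell$. The total number of placed copies of goods of value at most $\ell$ is even, and each of the other bins holds an even number of them. Hence $C_1$ is empty after step $s$, and $\ell=0$. Two goods of value $0$ cannot make a positive load, so each of the other $2K$ bins holds exactly one good. Thus $s=K$, and at the end of the loop $C_1=\{g_j:K<j<t\}$. Lemma~\ref{lem:case1} now gives $L_1+y+z=v(T)>1$, so (b) holds vacuously.

For (c), it remains to show that $t\ge K+3$, since $C_1$ then contains $g_{t-2}$ and $g_{t-1}$. After step $K$, the bin $C_1$ is the only bin of load $0$, and two other bins have load $x_K$. Step $K+1$, if it takes place, raises the load of $C_1$ to $x_{K+1}\le x_K$ and changes only one other bin. So if $t\in\{K+1,K+2\}$, then $L_2\le x_K$. On the other hand, $Kx_K\le Q-v(T)<Q-1$. By \eqref{eq:constants},
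\[
L_2+\delta y\le(1+\delta)\,x_K<\frac{(1+\delta)(Q-1)}{K}=1,
\]
which contradicts $L_2>\tau$.
\end{proof}

This already settles every $k\ge2$.

\begin{lemma}\label{lem:kone}
If Case II fails, then $k=1$.
\end{lemma}
\begin{proof}
Suppose that $k\ge2$, so that $\delta<1/3$. By \eqref{eq:gap}, $\frac32(L_1+2z)<\tau\le1$. Lemma~\ref{lem:structure}(c) gives $L_1+y+z\le\frac32L_1+z<1$, and then Lemma~\ref{lem:structure}(b) gives $x_s\le L_1/2$. The good $g_s$ lies in some bin $C_i$ with $i\ge2$. By Lemma~\ref{lem:structure}(a),
\[
\tau<L_i\le L_1+x_s\le\tfrac32L_1<\tau,
\]
a contradiction.
\end{proof}

In Cases III and IV we therefore have five bins, $\delta=\sqrt2-1<5/12$ and $\eps=1/\varphi^2<2/5$. Let $\gamma=2P-5=1-2\eps>0$. Both cases use the following implication for a real number $d$:
\begin{equation}\label{eq:third}
d>\eps(\gamma+d)\quad\Longrightarrow\quad \gamma+d>\frac{\gamma}{1-\eps}=\frac{1-2\eps}{1-\eps}>\frac13.
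\end{equation}
In each case we have five safe sets that cover everything twice, except for one piece that they cover once. If agent~1 rejects all five, she must value this piece highly. Exchanging the piece for single goods shows that she values those goods highly too, and we obtain a safe set made of three parts that are each worth more than $1/3$ to her.

\begin{lemma}\label{lem:case3}
Case III does not fail.
\end{lemma}
\begin{proof}
Suppose that it does. Since $L_1+y+z\le1$, the set $C_1\cup Y$ is safe. Put $d_1=1-u(C_1\cup Y)$ and $d_i=1-u(C_i)$ for $2\le i\le5$. These five sets are safe and have been tried, so every $d_i$ is positive. They cover $Y$ once and all other goods twice. Hence $5-\sum_i d_i=2P-u(Y)$, that is,
\[
u(Y)=\gamma+d_1+\dots+d_5.
\]

Let $j\le s$, and choose $i\ge2$ with $g_j\in C_i$. By Lemma~\ref{lem:structure}(a), the set $(C_i-g_j)\cup Y$ has $v$-value at most $L_1+y+z\le1$, so it is safe. Its $u$-value $1-d_i-u(g_j)+u(Y)$ is therefore less than $1$. This shows that
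\begin{equation}\label{eq:valuable3}
u(g_j)>u(Y)-d_i\ge\gamma+d_1\qquad\text{for all }j\le s.
\end{equation}

The set $C_1\cup Y$ is not sufficient, and it contains every $g_j$ with $j>s$. By \eqref{eq:sufficient} and \eqref{eq:valuable3}, there is an index $j\le s$ with $d_1>\eps\, u(g_j)>\eps(\gamma+d_1)$. So $\gamma+d_1>1/3$ by \eqref{eq:third}. Each of $u(g_{s-1})$, $u(g_s)$ and $u(Y)$ now exceeds $1/3$, and so $\{g_{s-1},g_s\}\cup Y$ is sufficient. By Lemma~\ref{lem:structure}(b), its $v$-value is at most $L_1+y+z\le1$, so it is also safe. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:case4}
Case IV does not fail.
\end{lemma}
\begin{proof}
In this case $L_1+y+z>1$. We first show that $D_1,\dots,D_5$ are safe. From \eqref{eq:total}, together with $L_2>\tau$ and $L_3\le L_4\le L_5$, we get $3L_3<(3+2\delta)\tau-L_1-2z$. Using \eqref{eq:gap} and $L_1+z>1-y$,
\begin{align*}
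3(L_3+z)&<(3+2\delta)\tau+2(L_1+2z)-3(L_1+z)\\
&<(3+6\delta)\tau-3(1-y).
\end{align*}
Substituting $\tau=1-\delta y$ and $\delta^2=1-2\delta$ yields $L_3+z<2\delta+(3\delta-1)y$. Lemma~\ref{lem:structure}(c) and \eqref{eq:gap} give $y\le L_1/2<\delta<5/12$. Therefore
\[
v(D_2)\le v(D_3)=L_3+z<\frac56+\frac14\cdot\frac5{12}<1,
\]
so $D_2$ and $D_3$ are safe. The set $D_1$ is safe because $L_1+\delta y<\tau+\delta y=1$. The sets $D_4$ and $D_5$ are safe because they are bins.

Next, $D_i-g+g_t$ is safe for all $i\ge2$ and $g\in C_i$. For $i\in\{2,3\}$, its $v$-value is at most $v(D_i)<1$. For $i\in\{4,5\}$, the good $g_t$ has least $v$-value in this set, and $v(C_i-g)+\delta y\le v(C_i-g)+\delta v(g)\le1$ because $C_i$ is safe.

Now suppose that Case IV fails. Then $d_i=1-u(D_i)$ is positive for every $i$. The sets $D_i$ cover $g_t$ once and all other goods twice, so
\[
u(g_t)=\gamma+d_1+\dots+d_5.
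\]
Since $u(D_i-g+g_t)<1$, we have
\begin{equation}\label{eq:valuable4}
u(g)>u(g_t)-d_i\ge\gamma+d_a\qquad\text{whenever $i\ge2$, $g\in C_i$ and $a\ne i$.}
\end{equation}

Fix $a\in\{2,3\}$. Since $Z\subseteq D_a$, a good outside $D_a$ either is $g_t$ or lies in two bins other than $C_a$, at least one of which is not $C_1$. In both cases its $u$-value exceeds $\gamma+d_a$. The set $D_a$ is not sufficient, so \eqref{eq:sufficient} gives $d_a>\eps(\gamma+d_a)$. By \eqref{eq:third}, both $\gamma+d_2$ and $\gamma+d_3$ exceed $1/3$.

In particular, $u(g_t)>1/3$. Every $g_j$ with $j<t$ lies in some $C_i$ with $i\ge2$, and \eqref{eq:valuable4} with $a\in\{2,3\}\setminus\{i\}$ gives $u(g_j)>1/3$. Hence $\{g_{t-2},g_{t-1},g_t\}$ is sufficient. It is also safe, since Lemma~\ref{lem:structure}(c) gives $x_{t-2}+x_{t-1}+\delta y\le L_1+\delta y<1$. This is a contradiction.
\end{proof}

We can now prove the correctness of the algorithm and deduce the results stated in the introduction.

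\begin{proof}[Proof of Theorem~\ref{thm:alg}]
If Cases I and II fail, then by Lemmas~\ref{lem:case2}--\ref{lem:kone} the algorithm reaches Case III or Case IV with $k=1$ and $2\le s<t\le m$. By Lemmas~\ref{lem:case3} and~\ref{lem:case4}, it returns an allocation there. Every allocation that it returns is $(\sigma_k,\rho_k)$-fair, by the definition of safe and sufficient sets.

By Lemma~\ref{lem:case1}, the bins are created only if $K<m$. The algorithm tries $O(m)$ sets, and it uses $O(m^2)$ arithmetic operations and comparisons in total. For rational inputs, each comparison takes place in $\mathbb Q(\sigma_k)$ or $\mathbb Q(\rho_k)$, which have degree at most two, and so can be made exactly in polynomial time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $k=\lfloor r\rfloor$. Proposition~\ref{prop:integer} and Theorem~\ref{thm:alg} provide a $(k,k)$-fair, a $(k+1,k+1)$-fair and a $(\sigma_k,\rho_k)$-fair allocation. By \eqref{eq:convert}, these achieve the three factors in \eqref{eq:alpha}, respectively. This proves (i).

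For (ii), let $\alpha>\alpha^*(r)$, $q=\alpha r$ and $p=r/\alpha$. From $\alpha>k/r$ and $\alpha>r/(k+1)$ we get $q>k$ and $p<k+1$. If $r/\rho_k\le\sigma_k/r$, then $\alpha>r/\rho_k$, so $p<\rho_k$ and Proposition~\ref{prop:hard1} applies. Otherwise $\alpha>\sigma_k/r$, so $q>\sigma_k$ and Proposition~\ref{prop:hard2} applies. The choice of instance depends only on $r$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:golden}]
The larger of two positive numbers is at least their geometric mean. Hence
\[
\alpha^*(r)\ \ge\
\begin{cases}
\max\{1/r,\ r/\varphi\}\ge\varphi^{-1/2}&\text{if }1\le r\le(\sqrt2\,\varphi)^{1/2},\\
\max\{\sqrt2/r,\ r/2\}\ge2^{-1/4}&\text{if }(\sqrt2\,\varphi)^{1/2}\le r<2,\\
\max\{k/r,\ r/(k+1)\}\ge\sqrt{2/3}&\text{if }k=\lfloor r\rfloor\ge2.
\end{cases}
\]
All three bounds are at least $\varphi^{-1/2}$, and $\alpha^*(\sqrt\varphi)=\varphi^{-1/2}$. For the second statement, note that $r/(k+1)<1$ and $\min\{\sigma_k/r,\,r/\rho_k\}\le\sqrt{\sigma_k/\rho_k}<1$. So $\alpha^*(r)=1$ if and only if $r=k$. Both statements now follow from Theorem~\ref{thm:main}.
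\end{proof}

\section{Weighted Division of Indivisible Chores}\label{sec:chores}
\citet{HSY} noted that their two-agent impossibility bounds for goods and for chores are reciprocal. With two agents, the problems are in fact equivalent: one exchanges both the bundles and the weights.

\begin{theorem}\label{thm:chores}
For two agents with additive costs and weight ratio $r$, a complete $(1/\alpha^*(r))$-XWEF allocation exists and can be computed in polynomial time. No factor $\beta\in[1,1/\alpha^*(r))$ can be guaranteed. In particular, the optimal factor over all weights is $\sqrt\varphi$.
\end{theorem}
\begin{proof}
Associate with a chore instance the goods instance with valuations $v_i=c_i$ and weights $(w_1',w_2')=(w_2,w_1)$. After renaming the agents, it also has weight ratio $r$. Associate with a chore allocation $(\B_1,\B_2)$ the goods allocation $(\A_1,\A_2)=(\B_2,\B_1)$. For $i\ne j$ and $b\in\B_i=\A_j$,
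\[
\frac{c_i(\B_i-b)}{w_i}\le\beta\cdot\frac{c_i(\B_j)}{w_j}
\quad\iff\quad
\frac{v_i(\A_i)}{w_i'}\ge\frac1\beta\cdot\frac{v_i(\A_j-b)}{w_j'}.
\]
So $(\B_1,\B_2)$ is $\beta$-XWEF exactly when $(\A_1,\A_2)$ is $(1/\beta)$-WEFX. Both correspondences are bijections, and the result follows from Theorem~\ref{thm:main} and Corollary~\ref{cor:golden}.
\end{proof}

\section{Conclusions and Future Work}
For two additive agents, we have determined the best approximation of weighted EFX at every weight ratio, for goods and for chores. The four-good instance of \citet{HSY} turns out to be a worst case over all weights. Between consecutive integer ratios $k$ and $k+1$, the optimal guarantee is obtained either by rounding the ratio or by a single intermediate compromise, the $(\sigma_k,\rho_k)$-fair allocation.

Our arguments rely on each bundle being the complement of the other, and they do not give the exact factor for three agents. It would be interesting to know whether packings with several copies of each good help there. For two agents, a further question is whether the factor $\alpha^*(r)$ can always be achieved together with exact weighted EF1.

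\end{document}
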